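# Trap-Free VSQL: Sharp Circuit Counts for Variational Quantum Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational shadow quantum learning (VSQL) classifies a quantum state by sliding $n_s$ trainable $k$-qubit circuits over $m$ windows and passing the measured features to a linear layer. Small windows protect its gradients, but this leaves open whether training can stop at a bad local minimum. We determine how many universal circuits are needed to exclude such traps for every data set. With one window the answer is exactly four, for every $k\ge3$. With $2\le m\le2^k$ windows it is $\Theta(m2^k)$, although $4m$ circuits already express every classifier of the model. For strict traps the threshold is $\Theta(2^k\min\{m,2^k\})$ for all $m\ge2$. From three windows on, these traps can have chance-level accuracy on data that one circuit classifies almost perfectly. The same jump from four to $\Theta(2^k)$ separates two classes from three, even without sliding. Finally, with one ancilla qubit, $\min\{m,4^k\}$ circuits suffice.

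## 1 Introduction

Variational quantum classifiers learn by adjusting the circuits that precede a fixed measurement. Their best-known obstacle is the barren plateau, where gradients shrink exponentially with the number of qubits (McClean et al. 2018). Li, Song and Wang (2021) proposed VSQL to avoid it. A few small circuits are shared among all windows of the register, and a classical layer combines the results. They showed that the exponential decay of the gradient variance is governed by the window size, and they characterized the pairs of states that the model can separate. These results do not say whether local optimization finds a good classifier, or how many circuits should be used.

Local minima are a second obstacle. They are abundant in underparameterized and shallow quantum networks (You and Wu 2021; Anschuetz and Kiani 2022). The usual remedy is overparameterization, which has been studied through the rank of the Fisher information (Larocca et al. 2023) and through random landscapes (Anschuetz 2024). A single expectation value has no spurious minima on the unitary group (Rabitz, Hsieh and Rosenthal 2004), and Wiedmann et al. (2025) turn this into a convergence theory for eigensolvers. However, a sum of several expectation values can have spurious minima even there (Ge et al. 2026). Linear combinations of quantum networks have been analyzed for expressivity and gradient variance (Yao et al. 2025).

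Classical theory gives a partial answer. The argument of Venturi, Bandeira and Bruna (2018) excludes spurious valleys of a convex loss once the width reaches the dimension of the feature space, here $4^k-1$. It does not exclude non-strict minima. For scalar-output networks, those authors conjecture that a constant multiple of the width needed for expressivity is enough. Parameter counting suggests the same for VSQL. We show that this expectation is right for one window and wrong by a factor of order $2^k$ for two.

**Contributions.** We allow arbitrary data and let each circuit range over all unitaries on its window. First, we find the exact threshold for one window. Second, we prove upper and lower bounds of matching order for several windows and for three classes. Third, we give two changes of architecture that remove the exponential cost. To our knowledge, no matching bounds of this kind were known.

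| Architecture | Circuits needed to exclude all traps |
|---|---|
| One window, two classes, $k\ge3$ | exactly $4$ |
| One window, three classes | $\Theta(2^k)$ |
| $2\le m\le2^k$ windows, shared circuits | $\Theta(m2^k)$ |
| $m$ windows, no sharing | at most $4m$ |
| $m$ windows, shared circuits, one ancilla | at most $\min\{m,4^k\}$ |

## 2 Method

### 2.1 Preliminaries and notations

There are $n$ qubits and $m=n-k+1$ windows of $k\ge2$ consecutive qubits. Put $d=2^k$. We write $\rho_i$ for the marginal of $\rho$ on window $i$, and $K^{[i]}$ for an operator $K$ placed on that window. The Pauli matrices are $X,Y,Z$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

Let $V$ be the space of traceless Hermitian $d\times d$ matrices. A circuit $U$ followed by a measurement of $X^{\otimes k}$ measures the *filter* $U^\dagger X^{\otimes k}U$. The filters form the manifold
$$\mathcal M=\{A\in V:A^2=I\}.$$

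### 2.2 Sketch of the model

A parameter point $x$ consists of filters $A_1,\dots,A_{n_s}\in\mathcal M$, weights $w_s\in\mathbb R^m$ and a bias $b$. The output on a state $\rho$ is
$$z(\rho)=\sum_{i=1}^m\operatorname{Tr}(\rho_iW_i)+b,\qquad W_i=\sum_sw_{s,i}A_s. \tag{1}$$
We write $W=(W_1,\dots,W_m)=\sum_sw_s\otimes A_s$. Equivalently, $z(\rho)=\operatorname{Tr}(\rho H)+b$ with $H=\sum_iW_i^{[i]}$. The predicted label is 1 when $z(\rho)>0$ and 0 otherwise.

We optimize directly over $\mathcal M$. The local minima we construct lift to every continuous ansatz $U(\theta)$ that reaches all unitaries up to phase. Our exclusion results hold for every locally surjective ansatz, because its map onto $\mathcal M$ is open. Wiedmann et al. (2025) give an ansatz with both properties and $4^k$ parameters.

### 2.3 Loss function

For a finite set of labelled states $(\rho,y)$, let $L(W,b)$ be the average of $\ell(z(\rho),y)$. Here $\ell$ is either the logistic cross-entropy or the squared error $\frac12(\sigma(z)-y)^2$, where $\sigma$ is the sigmoid. Both losses satisfy
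$$\ell'(0,0)=-\ell'(0,1)>0,\qquad \ell''(0,y)>0. \tag{2}$$
The training objective is $f(x)=L(W,b)$.

**Definition 1.** A *trap* is a local minimum of $f$ at which $\nabla L\ne0$. It is *strict* if it is a strict local minimum. It is *$\eta$-severe* if its training accuracy is at most $\frac12+\eta$, while some one-circuit classifier has accuracy at least $1-\eta$ and loss at most $\eta$.

Let $N(m,k)$ be the least $N$ such that no data set has a trap when $n_s\ge N$. Define $N_{\rm str}(m,k)$ likewise for strict traps.

All our bounds hold for each of the two losses. For the cross-entropy, $L$ is convex, so the absence of traps means that every local minimum is optimal among all classifiers of the form (1). For the squared error, it means that every local minimum is stationary for $L$ itself.

### 2.4 Analytical gradients and Hessians

Let $G=(G_1,\dots,G_m)\in V^m$ be the gradient of $L$ in $W$, and put $G(v)=\sum_iv_iG_i$. The tangent vectors to $\mathcal M$ at $A$ are the Hermitian matrices $T$ with $AT=-TA$. Each is realized by the curve
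$$(A+tT)(I+t^2T^2)^{-1/2}=A+tT-\tfrac12t^2AT^2+O(t^3).$$
Thus $x$ is critical exactly when $\partial_bL=0$ and
$$\operatorname{Tr}(G_iA_s)=0,\qquad[G(w_s),A_s]=0\qquad\text{for all }i,s. \tag{3}$$

Suppose $K$ commutes with $A$. Let $a_p$ and $a'_r$ be its eigenvalues on the $+1$ and $-1$ eigenspaces of $A$. In a common eigenbasis, define
$$Q_{K,A}(T)=-\operatorname{Tr}(KAT^2)=\sum_{p,r}(a'_r-a_p)|T_{pr}|^2. \tag{4}$$
A variation $(v_s,T_s,\beta)$ of $(w_s,A_s,b)$ changes $W$ by $\dot W=\sum_s(v_s\otimes A_s+w_s\otimes T_s)$ to first order. At a critical point,
$$\operatorname{Hess}f=\nabla^2L[\dot W,\beta]+\sum_s\Big(2\operatorname{Tr}(G(v_s)T_s)+Q_{G(w_s),A_s}(T_s)\Big). \tag{5}$$

## 3 Theoretical Performance Analysis

All proofs are in the Supplementary Material.

### 3.1 Number of circuits needed for expressivity

The baseline is a variant of the four-projection theorem of Nakamura (1984).

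**Proposition 2.** If $n_s\ge4m$, every $W\in V^m$ is attained.

From $4m$ circuits on, every trap is therefore a non-global local minimum.

### 3.2 Trainability with one window

When $m=1$, the model is an ordinary linear combination of quantum neural networks.

**Theorem 3.** Let $m=1$.

1. If $n_s\ge4$, there are no traps, for any $C^2$ function $L$.
2. If $n_s=3$ and $k\ge3$, then for every $\eta>0$ some data set has an $\eta$-severe trap.

Hence $N(1,k)=4$ for every $k\ge3$.

At a trap, each circuit would have descent directions covering at least a quarter of a suitably weighted space. Directions belonging to different circuits would have to be linearly independent. This is impossible for five circuits, and an analysis of the equality case handles four.

### 3.3 Trainability with several windows

**Theorem 4.** If $n_s\ge m(2^k+5)$, there are no traps, for any $C^2$ function $L$.

No genericity or rank condition is imposed on the data or the weights. The factor $2^k$ is necessary as soon as there are two windows.

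**Theorem 5.** Let $m\ge2$ and $k\ge6$. Put
$$q=2^{k-6},\qquad J=\min\big\{q,\max\{1,\lfloor m/2\rfloor-1\}\big\}.$$
For every $1\le n_s\le qJ$, some data set has a trap with positive definite Hessian. If $m\ge3$, the trap can also be made $\eta$-severe for any $\eta>0$.

Such a trap attracts gradient flow from an open set. It also survives small perturbations of the training states.

**Corollary 5.1.** For $m\ge2$ and $k\ge6$,
$$2^{k-12}\min\{m,2^k\}<N_{\rm str}(m,k)\le2^{k+1}\min\{m,2^k\}.$$
If $m\le2^k$, the same bounds hold for $N(m,k)$.

For two windows, the space of classifiers has dimension $D=\Theta(4^k)$, and eight circuits express all of it. Each filter has $4^k/2$ degrees of freedom. Excluding traps therefore takes $\Theta(D^{3/2})$ parameters.

The next statement covers small windows.

**Proposition 6.** If $k\ge2$ and $1\le n_s<m$, then for every $\eta>0$ some data set has an $\eta$-severe trap.

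Together, these results give $N(m,k)=\Theta(m2^k)$ throughout $2\le m\le2^k$. They also give $N(m,k)=\Theta(m)$ for each fixed $k$.

### 3.4 Escape from traps

Consider two changes to the architecture. In the *unshared model*, each window has its own circuits, which are read on that window only. In the *ancilla model*, the circuits remain shared. Each acts on its window and one qubit prepared in $|0\rangle$, after which $X^{\otimes(k+1)}$ is measured. In this model the $W_i$ range over all Hermitian matrices.

**Theorem 7.** For any $C^2$ function $L$, there are no traps in

1. the unshared model with four circuits per window, or
2. the ancilla model with $n_s\ge\min\{m,4^k\}$.

For fixed $k$, one ancilla thus allows a trap-free landscape with a number of circuits independent of $n$. By Proposition 6, this is impossible without it.

## 4 Discussions

Sharing circuits among windows saves parameters, but it makes the worst-case landscape much harder. The cost is a factor of order $2^k$ in the number of circuits, and one ancilla removes it.

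The results have three limits. They concern universal window circuits, which have polynomial size only for $k=O(\log n)$. The traps use specially chosen data, and we do not estimate the size of their basins. The exclusion results give no bound on training time, since degenerate saddles and diverging weights remain possible.

One range is not settled. For $m$ much larger than $2^k$, the threshold for all traps is only shown to lie between $\max\{m,2^{2k-12}\}$ and $m(2^k+5)$.

# Supplementary Material

Section A treats more than two classes. Section B contains all proofs.

## A Multi-label classification

With $n_c$ classes, use $n_c-1$ logits of the form (1) that share the same filters. Fix the last logit at zero and take the softmax cross-entropy. Then $W$ has $m(n_c-1)$ components. The proofs of Theorem 4 and Theorem 7(2) use nothing about $L$ except smoothness, so they hold with $m(n_c-1)$ in place of $m$.

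**Theorem S1.** Consider one window, three classes and $k\ge7$. There are no traps if $n_s\ge2(2^k+5)$. If $2\le n_s\le2^{k-6}$, some data set has a trap with positive definite Hessian.

## B Proof details

When constructing data sets, we use the summed loss in place of the average. This does not affect local minima.

### B.1 Three lemmas

**Lemma S2.** Let $0\ne K\in V$ and $A\in\mathcal M$ satisfy $[K,A]=0$ and $\operatorname{Tr}(KA)=0$. Then $Q_{K,A}$ has at least $d-2$ negative eigenvalues. In particular, no nonzero $K\in V$ is orthogonal to a nonempty open subset of $\mathcal M$.

*Proof.* Both lists $(a_p)$ and $(a'_r)$ in (4) have length $h=d/2$ and sum zero. Put $\alpha=\max a_p$ and $\alpha'=\min a'_r$. Since $K\ne0$, we have $\alpha>\alpha'$.

Let $\nu$ count the $a_p>\alpha'$, and let $\nu'$ count the $a'_r<\alpha$. Then
$$\nu\alpha+(h-\nu)\alpha'\ \ge\ 0\ \ge\ \nu'\alpha'+(h-\nu')\alpha,$$
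so $\nu+\nu'\ge h$. Pairing with a fixed maximal $a_p$ or a fixed minimal $a'_r$ gives at least $h-1$ pairs with $a_p>a'_r$. Each pair gives two real negative directions.

For the last claim, orthogonality on an open set would force $[K,A]=0$ and $Q_{K,A}=0$ there. ∎

The next observation is standard for factorized models (Burer and Monteiro 2005; Haeffele and Vidal 2017).

**Lemma S3.** Let $x$ be a local minimum of $f$, with gradient $G$. Every sufficiently close $x'$ with the same $(W,b)$ satisfies $\operatorname{Tr}(G_iA'_s)=0$ for all $i,s$.

*Proof.* The point $x'$ is also a local minimum and has the same $G$. Apply (3). ∎

**Lemma S4.** Let $H_0\neq0$ be a traceless Hermitian operator on $n$ qubits, and let $b_0\in\mathbb R$. There is a finite *calibration set* of full-rank states, containing both labels, with the following property. Its loss, as a function of traceless $H$ and of $b$, has zero gradient and positive definite Hessian at $(H_0,b_0)$.

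*Proof.* The output $z$ is a nonconstant affine function of the state. Hence full-rank states with rational $\sigma(z)$ are dense, and we can choose a basis of the Hermitian matrices among them.

Include each chosen state several times, with label 1 on a fraction $\sigma(z)$ of its copies. For either loss, the total over these copies has a nondegenerate minimum at the current output. The outputs on the basis determine $(H,b)$ linearly, so the Hessian is positive definite. ∎

### B.2 Proof of Proposition 2

It suffices to write each $K\in V$ using four filters. In an eigenbasis of $K$, let $p_j$ be the sum of the first $j$ eigenvalues, so $p_d=0$. With indices modulo $d$,
$$K=\sum_{j=1}^dp_j\big(|j\rangle\langle j|-|j+1\rangle\langle j+1|\big).$$
The odd terms form a direct sum of $2\times2$ blocks $p_jZ$, and so do the even terms. Choose $c$ large and write $p_j=2c\cos\varphi_j$. Each direct sum then equals $c(A_++A_-)$, where $A_\pm=\bigoplus_j(\cos\varphi_j\,Z\pm\sin\varphi_j\,X)\in\mathcal M$. ∎

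### B.3 Proof of Theorem 3

**Part 1.** Suppose $x$ is a local minimum with $G\ne0$. If some $w_s=0$, then $A_s$ can move freely without changing $W$, contradicting Lemmas S2 and S3. After changing signs of filters, we may assume that all $w_s>0$.

Let $\gamma_1<\gamma_2<\cdots$ be the eigenvalues of $G$, with eigenspaces $E_i$ of dimension $d_i$. There are at least two, since $G$ is traceless. By (3), each $A_s$ preserves each $E_i$.

Fix $i>j$. Inside $\operatorname{Hom}(E_j,E_i)$, define
$$\mathcal N_s=\{\Omega:A_s\Omega=\Omega=-\Omega A_s\},\qquad \mathcal N'_s=\{\Omega:-A_s\Omega=\Omega=\Omega A_s\}.$$
Define maps $\mathcal J$ on $\bigoplus_s\mathcal N_s$ and $\mathcal J'$ on $\bigoplus_s\mathcal N'_s$ by the formula $(\Omega_s)\mapsto\sum_s\sqrt{w_s}\,\Omega_s$.

In (5), take $v_s=0$, $\beta=0$ and $T_s=(\Omega_s+\Omega'_s+\text{h.c.})/\sqrt{w_s}$. If $\mathcal J\Omega+\mathcal J'\Omega'=0$, then $\dot W=0$, and the Hessian equals $(\gamma_i-\gamma_j)(\|\Omega'\|^2-\|\Omega\|^2)$. Therefore
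$$\mathcal J\Omega+\mathcal J'\Omega'=0\quad\Longrightarrow\quad\|\Omega\|\le\|\Omega'\|. \tag{S1}$$
In particular $\mathcal J$ is injective, so
$$\sum_s\dim_{\mathbb C}\mathcal N_s^{ij}\le d_id_j. \tag{S2}$$

Let $F(t)$ be the fraction of eigenvalues of $G$ that are at most $t$. The corresponding fractions on the $\pm1$ eigenspaces of $A_s$ have the form $F\pm\Delta_s$. Both restrictions of $G$ have trace zero, so $\int\Delta_s\,dt=0$. Writing $\gamma_i-\gamma_j=\int\mathbf 1[\gamma_j\le t<\gamma_i]\,dt$ gives
$$\sum_{i>j}(\gamma_i-\gamma_j)\dim\mathcal N_s^{ij}=\frac{d^2}4\int(1-F-\Delta_s)(F-\Delta_s)=\frac{d^2}4\int\big(F(1-F)+\Delta_s^2\big),$$
$$\sum_{i>j}(\gamma_i-\gamma_j)d_id_j=d^2\int F(1-F)>0.$$
Since $n_s\ge4$, inequality (S2) forces $n_s=4$ and $\Delta_s=0$ for every $s$. Thus each $A_s$ splits each $E_i$ evenly. It follows that $\dim\mathcal N_s=\dim\mathcal N'_s=d_id_j/4$ and that $\mathcal J$ is bijective.

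By (S1), $\mathcal J^{-1}\mathcal J'$ is a contraction, so $\mathcal J'\mathcal J'^\dagger\preceq\mathcal J\mathcal J^\dagger$. Both sides have trace $\sum_sw_sd_id_j/4$, so they are equal. Their difference is
$$\Omega\mapsto\sum_s\frac{w_s}4\Big[(I+A_s)\Omega(I-A_s)-(I-A_s)\Omega(I+A_s)\Big]=\tfrac12(W\Omega-\Omega W).$$
Hence $W$ acts as the same scalar on $E_i$ and $E_j$, for all $i>j$. As $W$ is traceless, $W=0$.

Conjugating all four filters by a common unitary now leaves $W$ unchanged. This moves $A_1$ through an open set, again contradicting Lemmas S2 and S3.

**Part 2.** We first prove an eigenvalue inequality of Horn type (see Fulton 2000). If $W=\sum_{s=1}^3w_sA_s$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then
$$\psi(W):=\lambda_1+\lambda_2+\lambda_3+\lambda_d\ge0. \tag{S3}$$

Assume $w_s\ge0$, and let $E_s^+$ be the $+1$ eigenspace of $A_s$. We claim that every vector $u$ lies in a four-dimensional subspace meeting each $E_s^+$ in dimension at least two.

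For generic filters, the $E_s^+$ are pairwise complementary, so we can write
$$u=e_1+e_2=e'_1+e_3=e'_2+e'_3,\qquad e_s,e'_s\in E_s^+.$$
All six vectors lie in the span of $u,e_1,e'_1,e'_2$. For each $s$, the map $u\mapsto(e_s,e'_s)$ is injective, because its kernel is the intersection of the other two eigenspaces. It is therefore onto $E_s^+\times E_s^+$, and $e_s,e'_s$ are independent for generic $u$. This proves the claim generically. Compactness of the Grassmannian extends it to all filters and all $u$.

Take $u$ to be a lowest eigenvector of $W$. The compression of each $A_s$ to the subspace has two eigenvalues equal to 1 and two that are at least $-1$. So the compression of $W$ has nonnegative trace. That trace is at most $\psi(W)$, which proves (S3).

Now split $\mathbb C^d=\mathbb C^4\oplus\mathbb C^{d-4}$, and let $\Pi$ project onto the first summand. On the first summand, let the three filters be $-Z\otimes I$, $-I\otimes Z$ and $-Z\otimes Z$. On the second, let them be
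$$\big(\cos\tfrac{2\pi s}3\,Z+\sin\tfrac{2\pi s}3\,X\big)\otimes I,\qquad s=1,2,3.$$
With unit weights and $b=0$, we get $W_0=\operatorname{diag}(-3,1,1,1)\oplus0$.

Let $W^{\rm off}$ be the off-diagonal block part of $W$. Near $W_0$, the function $\psi$ is smooth, since it sums isolated clusters of eigenvalues. It is even in $W^{\rm off}$ and equals $\operatorname{Tr}(\Pi W)$ when $W^{\rm off}=0$. By (S3), every attainable $W$ near $W_0$ therefore satisfies
$$\operatorname{Tr}(\Pi W)\ge-c_1\|W^{\rm off}\|^2. \tag{S4}$$

Choose a basis $\{K_a\}$ of the off-diagonal Hermitian matrices, each of operator norm at most 1. Include $I/d$ and each $(I+K_a)/d$ once with each label. Near our point, their loss exceeds its current value by at least $c_2(b^2+\|W^{\rm off}\|^2)$, with $c_2>0$.

For $y=0,1$, add $M$ copies of the signal state
$$\rho_y=\big(I+(-1)^y\varepsilon(\Pi-4I/d)\big)/d$$
with label $y$. Its output is $b+(-1)^y\varepsilon\operatorname{Tr}(\Pi W)/d$. By (2), the signal loss changes locally by at least $2M\varepsilon\ell'(0,0)\operatorname{Tr}(\Pi W)/d$. If $M\varepsilon$ is small, (S4) shows that our point is a local minimum. Its gradient is a nonzero multiple of $\Pi-4I/d$, so it is a trap.

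Every output at the trap is zero, so its accuracy is $\frac12$. Now take a block-diagonal filter equal to $-I$ on $\mathbb C^4$, which exists because $d\ge8$. With a large positive weight, it classifies the signal with arbitrarily small loss and leaves the other outputs at zero. Choosing $M$ large and then $\varepsilon$ small makes the trap $\eta$-severe. ∎

### B.4 Proof of Theorem 4

Circuits with $G(w_s)=0$ contribute no negative term $Q$ to (5), so a direct count fails. We pass to an auxiliary problem in which all but $m$ circuits contribute. The penalty method is the one used for degenerate constraints by Arutyunov (2000).

Suppose $x$ is a local minimum with some $G_i\ne0$, and put $K=G_i/\|G_i\|$. Let $\mathcal C=\{cA:c>0,\ A\in\mathcal M\}$, which is a smooth manifold. Keep the weights fixed and define $\Psi(B)=\sum_sw_s\otimes B_s$ on $\mathcal C^{n_s}$.

Scalars can be absorbed into the weights. So Lemma S3 gives a compact neighborhood $\mathcal U$ of $A=(A_s)$ in $\mathcal C^{n_s}$ such that
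$$B\in\mathcal U,\ \Psi(B)=W\quad\Longrightarrow\quad\operatorname{Tr}(KB_s)=0\text{ for all }s. \tag{S5}$$

Choose $\xi\in\mathbb R^{n_s}$ so that, on every set of $m+1$ indices, it lies outside the subspace $\{(\langle r,w_s\rangle)_s:r\in\mathbb R^m\}$. This excludes only finitely many proper subspaces. There is then a $\gamma>0$ such that, for every $r$,
$$|\xi_s+\langle r,w_s\rangle|\ge\gamma\quad\text{for all but at most }m\text{ indices }s. \tag{S6}$$

Let $B^\mu$ minimize over $\mathcal U$ the function
$$P_\mu(B)=\sum_s\Big(\xi_s\operatorname{Tr}(KB_s)+\|B_s-A_s\|^4\Big)+\frac\mu2\|\Psi(B)-W\|^2.$$
We have $P_\mu(B^\mu)\le P_\mu(A)=0$. As $\mu\to\infty$, every limit point $B$ therefore satisfies $\Psi(B)=W$. By (S5), it also satisfies $\sum_s\|B_s-A_s\|^4\le0$. Hence $B^\mu\to A$, and $B^\mu$ is interior to $\mathcal U$ for large $\mu$.

Put
$$R^\mu=\mu(\Psi(B^\mu)-W),\qquad K_s^\mu=\xi_sK+R^\mu(w_s),\qquad h_s^\mu(B_s)=\operatorname{Tr}(K_s^\mu B_s)+\|B_s-A_s\|^4.$$
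Expanding the square gives
$$P_\mu(B)=\text{const}+\sum_sh_s^\mu(B_s)+\frac\mu2\|\Psi(B)-\Psi(B^\mu)\|^2.$$
So $B_s^\mu$ is critical for $h_s^\mu$ on $\mathcal C$. At $B^\mu$, the Hessian of the last term has rank at most $m(d^2-1)$. Since $B^\mu$ is a minimum, the Hessians of the $h_s^\mu$ have at most $m(d^2-1)$ negative eigenvalues in total.

We have $\operatorname{Tr}(KK_s^\mu)=\xi_s+\langle r,w_s\rangle$ with $r_j=\operatorname{Tr}(KR_j^\mu)$. By (S6), we may pass to a subsequence and a fixed set of $n_s-m$ indices on which $\|K_s^\mu\|\ge\gamma$ and $K_s^\mu/\|K_s^\mu\|\to\widehat K_s\ne0$.

Fix one of these indices and a chart around $A_s$. The first and second derivatives of $h_s^\mu/\|K_s^\mu\|$ at $B_s^\mu$ converge to those of $\operatorname{Tr}(\widehat K_s\,\cdot)$ at $A_s$. Indeed, the derivatives of the quartic term tend to zero, and the denominator is at least $\gamma$.

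Thus $A_s$ is critical for $\operatorname{Tr}(\widehat K_s\,\cdot)$ on $\mathcal C$. This means that $[\widehat K_s,A_s]=0$ and $\operatorname{Tr}(\widehat K_sA_s)=0$. By Lemma S2, the Hessian of $h_s^\mu$ has at least $d-2$ negative eigenvalues for large $\mu$. Consequently
$$(n_s-m)(d-2)\le m(d^2-1).$$
This contradicts $n_s\ge m(d+5)$, since $(d+4)(d-2)>d^2-1$ for $d\ge4$. ∎

### B.5 Proof of Theorem 5

We construct a critical point at which every nonzero variation that preserves the classifier to first order has positive curvature. We then choose data that penalize all other variations.

**Step 1: weights.** Take a simple bipartite graph with $q$ vertices on each side, $n_s$ edges and maximum degree at most $J$. Index the circuits by its edges $s=(g,j)$. Choose distinct $t_1,\dots,t_q\in(0,\tau)$ and distinct $\xi_s\in(0,\tau)$, where $\tau<\frac12$ will be small. Set
$$w_s=(1,t_g)\quad\text{if }m=2,\qquad w_s=(1,t_g,\xi_s,\xi_s^2,\dots,\xi_s^{m-3},0)\quad\text{if }m\ge3.$$

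Any set of at most $2J$ of these vectors is linearly independent. For $J=1$, distinct edges have distinct $t_g$. For $J\ge2$, we have $2J\le m-2$, and the coordinates $1,\xi_s,\dots,\xi_s^{m-3}$ form a Vandermonde matrix.

**Step 2: independent eigenvectors with constant traces.** On $\ell^2(\mathbb N_0)$, let $\Lambda$ be the shift plus its adjoint. The familiar bound state $\phi(t)=\sqrt{1-t^2}\,(1,t,t^2,\dots)$ satisfies
$$(|0\rangle\langle0|+t\Lambda)\phi(t)=(1+t^2)\phi(t),\qquad\langle\phi(t)|\Lambda|\phi(t)\rangle=2t.$$
Put $t_0=0$. For $0\le g\le q$, let $u_g=\phi(t_g)\oplus0$ and $u'_g=0\oplus\phi(2t_g)$. These $2q+2$ vectors are linearly independent. Call their span $\mathcal K$.

Let $C=4|u_0\rangle\langle u_0|-|u'_0\rangle\langle u'_0|$, and let $D$ be the compression of $4\Lambda\oplus(-2\Lambda)$ to $\mathcal K$. Then $\|D\|_{\rm op}\le8$. Both $u_g$ and $u'_g$ are eigenvectors of $C+t_gD$, and
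$$\langle u_g|C|u_g\rangle+\langle u'_g|C|u'_g\rangle=3=\operatorname{Tr}C,\qquad\langle u_g|D|u_g\rangle+\langle u'_g|D|u'_g\rangle=0. \tag{S7}$$

**Step 3: filters.** Write a window as $\mathbb C^2\otimes\mathbb C^{d/4}\otimes\mathbb C^2$. Let $S_0\subset\mathbb C^{d/4}$ be spanned by $d/8+1$ computational basis vectors. Put
$$S=\mathbb C^2\otimes S_0\otimes\mathbb C^2,\qquad R=|0\rangle\otimes S_0\otimes|0\rangle,\qquad B=I-2\Pi_S,$$
where $\Pi_S$ is the projection onto $S$. Then $\operatorname{Tr}B=-8$ and $\dim R=8q+1\ge5q+2$.

Embed $\mathcal K$ isometrically in $R$, sending $u_0,u'_0$ to two fixed computational basis vectors. Extend $C$ and $D$ by zero. Choose orthonormal vectors $e_g,e'_g,r_j$ $(1\le g,j\le q)$ in $R\ominus\mathcal K$.

For $s=(g,j)$, let $P_s$ project onto
$$E_s=\operatorname{span}\{u_g,\ u'_g,\ e'_g,\ e_g+r_j\},$$
and set $A_s=B+2P_s$. This is a filter. Its $+1$ eigenspace is $S^\perp\oplus E_s$, and its $-1$ eigenspace is $S\ominus E_s$.

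**Step 4: the gradient direction.** The gradient components must be marginals of a single $n$-qubit operator. Let $D_0$ be $D$ regarded as an operator supported on $S_0$. Put
$$\widehat D=Z\otimes D_0\otimes Z,\qquad F=Z\otimes\Pi_{S_0}\otimes Z,\qquad\delta=\frac3{d-8}.$$
Let $\Theta=(C-\delta B)\otimes|1\rangle\langle1|^{\otimes(m-1)}$. For $i\ge2$, its marginal $\Theta_i$ is diagonal and supported where the last qubit of the window is 1. In particular, $\Theta_i$ vanishes on $R$. Set $c_i=-\operatorname{Tr}(\Theta_iB)/8$ and
$$\Gamma=\Theta+2^{-(m-1)}\Big(\widehat D^{[2]}+\sum_{i\ge2}c_iF^{[i]}\Big).$$
Any other window omits an end qubit of window $i$, and $Z$ is traceless. The marginals of $\Gamma$ are therefore
$$\Gamma_1=C-\delta B,\qquad\Gamma_2=\widehat D+\Theta_2+c_2F,\qquad\Gamma_i=\Theta_i+c_iF\quad(i\ge3).$$

By (S7) and the definitions,
$$\operatorname{Tr}(CA_s)=3,\quad\operatorname{Tr}(BA_s)=d-8,\quad\operatorname{Tr}(\widehat DA_s)=0,\quad\operatorname{Tr}(FA_s)=8,$$
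and $\operatorname{Tr}(\Theta_iA_s)=\operatorname{Tr}(\Theta_iB)$ for $i\ge2$. Moreover, $C+t_g\widehat D$, $B$, $F$ and $\Theta_i$ $(i\ge2)$ all commute with both $B$ and $P_s$. Writing $\Gamma(v)=\sum_iv_i\Gamma_i$, we obtain
$$\operatorname{Tr}(\Gamma_iA_s)=0,\qquad[\Gamma(w_s),A_s]=0. \tag{S8}$$

We also have $\Gamma(w_s)=C-\delta B+O(\tau)$, with constants depending only on $m$ and $k$. Since $u_g-u_0$ and $u'_g-u'_0$ are $O(\tau)$, so is $C(I-P_s)$. For small $\tau$ it follows that
$$\Gamma(w_s)\prec0\text{ on }S^\perp,\qquad\Gamma(w_s)\succ0\text{ on }S\ominus E_s. \tag{S9}$$
Both subspaces are invariant under $\Gamma(w_s)$.

**Step 5: rigidity.** Put $T'_s=\Pi_ST_s\Pi_S$ and $\dot H=\sum_i\dot W_i^{[i]}$. We claim that
$$\dot H=0\quad\Longrightarrow\quad v_s=0\text{ and }T'_s=0\text{ for all }s. \tag{S10}$$

We first separate the windows. Let $\omega,\omega'$ be traceless $2\times2$ matrices, and let $K$ be supported on $S_0$. Pairing $\dot H$ with $(\omega\otimes K\otimes\omega')^{[i]}$ removes the other windows and all multiples of $\Pi_S$. It gives
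$$\operatorname{Tr}\big[(\omega\otimes K\otimes\omega')\Delta_i\big]=0,\qquad\text{where }\Delta_i=\sum_s(2v_{s,i}P_s+w_{s,i}T'_s).$$
View $\Delta_i$ as a $4\times4$ block matrix indexed by the two end bits. Since $E_s\subset R$, only its row $00$ and its column $00$ can be nonzero. The four choices $\omega,\omega'\in\{Z,|1\rangle\langle0|\}$ show that the four blocks of row $00$ vanish. As $\Delta_i$ is Hermitian, it is zero. Thus
$$\sum_s(2v_s\otimes P_s+w_s\otimes T'_s)=0. \tag{S11}$$

Next, extend the vectors $u_g,u'_g,e_g,e'_g,r_j$ $(1\le g,j\le q)$ to a basis of $S$, which need not be orthogonal. Expand operators on $S$ uniquely as $\sum_{\alpha,\alpha'}K(\alpha,\alpha')|\alpha\rangle\langle\alpha'|$. For $s=(g,j)$, put $I_s=\{u_g,u'_g,e'_g,e_g,r_j\}$. Each basis vector belongs to at most $J$ of these sets. We can write
$$T'_s=\sum_\zeta\big(|\zeta\rangle\langle y_\zeta|+|y_\zeta\rangle\langle\zeta|\big),\qquad y_\zeta\in S\ominus E_s,$$
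where $\zeta$ runs over the four spanning vectors of $E_s$. Hence $T'_s(\alpha,\alpha')=0$ unless $\alpha$ or $\alpha'$ belongs to $I_s$.

Call an entry *special* if it is diagonal or if its indices are $e_g,r_j$ for an edge $(g,j)$. All nonzero entries of every $P_s$ are special. At any other entry, (S11) is a linear relation among at most $2J$ weights. By Step 1, every nonspecial entry of every $T'_s$ vanishes.

Fix $s$, $\zeta$ and a basis vector $\alpha'\notin I_s$. Some basis vector $\alpha$ occurring in $\zeta$ makes $(\alpha,\alpha')$ nonspecial, because the graph has no triangles. That entry of $T'_s$ is the conjugate of the $\alpha'$-coordinate of $y_\zeta$, so this coordinate is zero. Therefore
$$y_\zeta\in\operatorname{span}(I_s)\ominus E_s=\mathbb C(e_g-r_j).$$
For $\zeta\in\{u_g,u'_g,e'_g\}$, the nonspecial entry $(\zeta,e_g)$ now gives $y_\zeta=0$. The remaining vector is $y_{e_g+r_j}=\chi_s(e_g-r_j)$ for some $\chi_s\in\mathbb C$.

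The entry $(e_g,r_j)$ of (S11) now involves only the circuit $s$. It reads $v_s+2\mathrm i(\operatorname{Im}\chi_s)w_s=0$. Since $v_s$ and $w_s\neq0$ are real, $v_s=0$ and $\chi_s$ is real. Finally, the entry $(e_g,e_g)$ gives $\sum\chi_sw_s=0$, summed over the edges at $g$. So every $\chi_s=0$, which proves (S10).

If $\dot H=0$, then $v_s=0$, and $T_s$ only connects $S^\perp$ with $S\ominus E_s$. By (4) and (S9), the form
$$\mathcal B=\sum_s\Big(2\operatorname{Tr}(\Gamma(v_s)T_s)+Q_{\Gamma(w_s),A_s}(T_s)\Big)$$
is positive definite on the variations with $\dot H=0$ and $\beta=0$.

**Step 6: data.** Let $H_0$ be the operator $H$ at our point. It is nonzero, by (S10) with $v_s=w_s$ and $T_s=0$. Fix any bias $b_0$, and take a calibration set from Lemma S4.

Replace one sample $(\rho,0)$ by $(\rho+\varepsilon\Gamma^\circ,0)$, where $\Gamma^\circ$ is the traceless part of $\Gamma$. This is a valid state for small $\varepsilon>0$. By (S8), its output $z$ is unchanged. So $\partial_bL=0$, and $G_i$ is the traceless part of $\kappa\varepsilon\Gamma_i$, where $\kappa=\ell'(z,0)>0$.

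Multiples of the identity do not affect (3) or (5). The point is therefore critical, and $G_1\ne0$. For some $c>0$ independent of small $\varepsilon$,
$$\operatorname{Hess}f\ge c\big(\|\dot H\|^2+\beta^2\big)+\kappa\varepsilon\mathcal B.$$
The first form is positive semidefinite, and $\mathcal B$ is positive definite on its kernel. By compactness of the unit sphere, their sum is positive definite for all sufficiently small $\varepsilon>0$. Fix such an $\varepsilon$.

**Step 7: severity for $m\ge3$.** Take computational basis states $\rho_0,\rho_1$ that differ only in the last qubit, which equals $y$ in $\rho_y$. Choose them so that their last windows lie in $S^\perp$. Since $W_m=0$, they have the same output. Choose the bias in Step 6 to make this output zero. Then add $M$ copies of each $(\rho_y,y)$.

By (2), the new samples do not change $\partial_bL$. They change only the component $G_m$, by a traceless operator $G'$ supported on $S^\perp$. Every $A_s$ is the identity there, so $\operatorname{Tr}(G'A_s)=\operatorname{Tr}(G'T_s)=0$. Also $w_{s,m}=0$.

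Conditions (3) therefore still hold, and the sum over $s$ in (5) is unchanged. By (2), the first term of (5) only increases. So the trap has positive definite Hessian for every $M$.

Its accuracy tends to $\frac12$ as $M\to\infty$. A single filter measuring $Z$ on the last qubit, with a large negative weight, classifies both new states with arbitrarily small loss. Fixing that weight and taking $M$ large makes the trap $\eta$-severe. ∎

### B.6 Proof of Corollary 5.1

Since $\max\{1,\lfloor m/2\rfloor-1\}\ge m/5$, we have $qJ\ge2^{k-12}\min\{m,2^k\}$. Theorem 5 gives the lower bound. Theorem 4 gives $N_{\rm str}\le N\le2^{k+1}m$.

If $n_s\ge4^k>\dim V$, there is a nontrivial relation $\sum_sc_sA_s=0$. The change $w_s\mapsto w_s+c_sv$ then preserves $W$, so no local minimum is strict. Hence $N_{\rm str}\le4^k$. ∎

### B.7 Proof of Proposition 6

Let every filter be $A=Z\otimes I^{\otimes(k-1)}$. Let $w_s$ be the $s$-th standard basis vector, and let $b=0$. Then $H_0=\sum_{s\le n_s}Z_s$, where $Z_s$ acts on qubit $s$.

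Take a calibration set. For $y=0,1$, add $M$ copies of $(I/2)^{\otimes(n-1)}\otimes|y\rangle\langle y|$ with label $y$. Both signal outputs are zero, and $G_m$ is a nonzero multiple of $Z_k=I^{\otimes(k-1)}\otimes Z$.

Consider a nearby point with weights $w'_s$ and filters $A+T_s+O(\|T_s\|^2)$, where $T_s$ is tangent at $A$. Each $T_s$ is a combination of Pauli strings that begin with $X$ or $Y$. Project $H-H_0$ onto the strings whose leftmost nonidentity factor is $X$ or $Y$. The result is
$$\sum_i\Big(\sum_sw'_{s,i}T_s\Big)^{[i]}+O(\|T\|^2).$$
The terms for different $i$ are orthogonal, and the $w'_s$ are close to orthonormal. So $\|H-H_0\|\ge c\|T\|$, and the calibration loss rises by at least $c'\|T\|^2$, with $c,c'>0$.

By (2), the signal loss changes by at least a fixed multiple of
$$\operatorname{Tr}(Z_kW_m)=\sum_sw'_{s,m}\,O(\|T_s\|^2).$$
The coefficients $w'_{s,m}$ tend to zero as the nearby point approaches ours. The calibration term therefore dominates, and our point is a trap for every $M$. Severity follows as in Step 7 above. ∎

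### B.8 Proof of Theorem 7

For part 1, fix the parameters of all windows except window $i$. Theorem 3 gives $G_i=0$, and this holds for every $i$.

Part 2 combines two known ideas. An environment convexifies a control problem (Wu et al. 2008), and wide linear networks have no spurious minima (Laurent and von Brecht 2018).

Write a filter on the ancilla and the window as
$$\widehat A=\begin{pmatrix}a&c\\c^\dagger&e\end{pmatrix}.$$
The effective filter is the Hermitian contraction $a$. From $\widehat A^2=I$ we get $cc^\dagger=I-a^2$, $c^\dagger c=I-e^2$ and $ac=-ce$.

The partial isometry in the polar decomposition of $c$ therefore intertwines $e$ on $\operatorname{ran}(I-e^2)$ with $-a$ on $\operatorname{ran}(I-a^2)$. On the orthogonal complements, $e$ and $-a$ are involutions on spaces of equal dimension. They have equal traces, because $\operatorname{Tr}\widehat A=0$. So the partial isometry extends to a unitary $u$ with $c=\sqrt{I-a^2}\,u$ and $e=-u^\dagger au$.

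The Halmos dilation
$$a'\mapsto\begin{pmatrix}a'&\sqrt{I-a'^2}\,u\\u^\dagger\sqrt{I-a'^2}&-u^\dagger a'u\end{pmatrix}$$
is a continuous map from Hermitian contractions to filters, and it sends $a$ to $\widehat A$. Every contraction near $a$ is thus realized by a filter near $\widehat A$. For an arbitrary Hermitian $a'$ near $a$, divide by $\max\{1,\|a'\|_{\rm op}\}$ and absorb this factor into the weight.

A local minimum of the ancilla model is therefore a local minimum of $L(\sum_sw_s\otimes a_s,b)$ over unconstrained Hermitian $a_s$. Its first-order conditions are $G(w_s)=0$ and $\operatorname{Tr}(G_ia_s)=0$.

Suppose $n_s\ge m$. If the $w_s$ span $\mathbb R^m$, then $G=0$. Otherwise there is a nontrivial relation $\sum_s\theta_sw_s=0$. For any small Hermitian $K$, the change $a_s\mapsto a_s+\theta_sK$ preserves $W$. The argument of Lemma S3 then gives $\operatorname{Tr}(G_iK)=0$, so again $G=0$.

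If $n_s\ge4^k$, exchange the roles of the $w_s$ and the $a_s$. ∎

### B.9 Proof of Theorem S1

The upper bound is Theorem 4 with two components.

For the lower bound, use Steps 1–3 of Section B.5 with $J=1$ and $w_s=(1,t_g)$. The two coordinates now index the logits. Put $\Gamma_1=C-\delta B$ and $\Gamma_2=\widehat D$. The computations of Step 4 give (S8) and (S9). The argument of Step 5 applies with $\dot W=0$ in place of $\dot H=0$.

In particular, the $A_s$ are linearly independent. Since $n_s\ge2$ and the $t_g$ are distinct, $W_1$ and $W_2$ are linearly independent as well. The map from full-rank states to the two logits is thus open, and states with rational softmax probabilities are dense. Matching label frequencies as in Lemma S4 gives a calibration loss with zero gradient and positive definite Hessian in $W$ and the biases.

Fix a calibration state with probabilities $(p_1,p_2,p_3)$. Its copies with labels 1 and 2 have logit gradients $(p_1-1,p_2)$ and $(p_1,p_2-1)$. These two vectors have determinant $p_3>0$.

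We can therefore perturb one copy of each by combinations of $\varepsilon\Gamma_1^\circ$ and $\varepsilon\Gamma_2^\circ$ so that $G=\varepsilon(\Gamma_1^\circ,\Gamma_2^\circ)$. By (S8), the logits do not change. The argument of Step 6 then gives a trap with positive definite Hessian for small $\varepsilon>0$. ∎
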